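\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{On the Variance of Stepanov's Rank Correlation Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the formula of Stepanov (2025c) for the variance of the rank correlation coefficient $r_n$. The proof covers every absolutely continuous distribution and gives the remainder $O(n^{-2})$. We write $r_n$ as a count of triples of observations, so no distribution theory of order statistics is needed. The main term turns out to be the variance of one explicit random variable. It is therefore non-negative, which was left open in that paper. We also restore a factor 2 that is missing from the printed formula.
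\end{abstract}

\section{Introduction}

Let $Z=(X,Y)$, $Z_1=(X_1,Y_1)$, $Z_2=(X_2,Y_2),\ldots$ be independent random vectors with a common density $f$. Write $F$ for their distribution function, $H$ and $G$ for the distribution functions of $X$ and $Y$, and $\bar F(x,y)=P(X>x,Y>y)$. Ties have probability zero and are ignored throughout. Under the signs $E$ and $\Var$, a function written without arguments is evaluated at $Z$. For example, $EF=EF(X,Y)$ and $E[HG]=E[H(X)G(Y)]$.

Sort the first $n\geq2$ observations so that $X_{(1)}<\ldots<X_{(n)}$. Let $Y_{[i]}$ be the concomitant of $X_{(i)}$, that is, the value of $Y$ observed with it, and put $I_{ji}=I(Y_{[j]}\leq Y_{[i]})$, where $I$ denotes an indicator. Kendall's rank coefficient and the theoretical coefficients of Kendall and Spearman are
$$
\tau_n=\frac{4\sum_{j<i}I_{ji}}{n(n-1)}-1,\qquad \tau=4EF-1,\qquad \rho_S=12E[HG]-3.
$$
For a study of $\tau_n$ through concomitants, see Stepanov (2025a). The coefficient
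$$
r=6E[F-HG]=\frac{3\tau-\rho_S}{2}
$$
is due to Stepanov (2025b). To estimate it, Stepanov (2025c) introduced
\begin{equation}\label{rn}
r_n=\frac{12\,T_n}{n(n-1)(2n-1)}-1,\qquad T_n=\sum_{1\leq j<i\leq n}(n-i+j)I_{ji}.
\end{equation}
The main result of that paper, its Theorem~2.2, gives $\Var(r_n)$ up to $O(n^{-2})$. Its proof, the only one we know of, divides $ET_n^2$ into thirteen sums according to the relative order of four indices. These sums are evaluated with the joint densities of up to four order statistics and their concomitants. The resulting integrals are then regrouped, and the terms of order $n^6$ are cancelled against $(ET_n)^2$.

The proof given here needs none of these steps. Its method is classical. Hoeffding (1948) treated Spearman's coefficient by writing ranks as sums of indicators, and he computed the variances of $U$-statistics by counting shared indices. Sums in which indices may repeat, as they do below, go back to von Mises (1947). Inversions weighted by $i-j$ were studied by Durbin and Stuart (1951), and this weight is counted through intermediate positions in Lemma~3.4 of Sack and \'Ulfarsson (2011). Our contribution is to apply this method to $T_n$ with a kernel whose conditional expectations directly produce the functions in Stepanov's formula. The formula then follows by expanding one square.

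Section~2 contains the representation of $T_n$, the statements and an example. The theorems are proved in Section~3 (Appendix).

\section{Counting Triples, Results and an Example}

The weight $n-i+j$ is the number of observations whose first coordinate lies outside $[X_{(j)},X_{(i)})$. We can therefore replace the weight by a third summation index, after which the sample no longer has to be sorted.

\medskip
\noindent{\bf Representation of $T_n$}\ For points $z_i=(x_i,y_i)$, write $z_1\prec z_2$ if $x_1<x_2$ and $y_1<y_2$. Put
\begin{equation}\label{kernel}
k(z_1,z_2,z_3)=I(z_1\prec z_2)\,[1-I(x_1\leq x_3<x_2)].
\end{equation}
If $X_a=X_{(j)}$ and $X_b=X_{(i)}$, then $\sum_{c=1}^n k(Z_a,Z_b,Z_c)$ equals $(n-i+j)I_{ji}$ when $j<i$, and equals zero otherwise. Hence
\begin{equation}\label{triple}
T_n=\sum_{a,b,c=1}^n k(Z_a,Z_b,Z_c).
\end{equation}

\subsection{Results}

The theorems are numbered as in Stepanov (2025c). The main one is Theorem~\ref{thm:var}, and the other two are by-products of its proof.

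\begin{theorem}\label{thm:mean}
For all $n\geq2$,
$$
Er_n=\frac{(2n-4)r-3+12EF}{2n-1}.
$$
\end{theorem}

To state the variance formula, we keep the definitions of $A$, $B$ and $Q_1,\ldots,Q_4$ from Stepanov (2025c). With $z=(x,y)$ and $dP_i=f(x_i,y_i)\,dx_i\,dy_i$, they read
\begin{align*}
A(z)&=\int_{z_1\prec z}H(x_1)\,dP_1-\int_{z\prec z_1}H(x_1)\,dP_1,
\qquad B(x)=\int_{x\leq x_1}F(x,y_1)\,dP_1,\\
Q_1&=-4\int_{x_1\leq x_2}F(x_1,y_1)F(x_1,y_2)\,dP_1dP_2,\\
Q_2&=4E[H(F-\bar F)B]+2\left(\int_{z_2\prec z_1}-\int_{z_1\prec z_2}\right)H(x_1)B(x_2)\,dP_1dP_2,\\
Q_3&=E[(F+\bar F)A],\qquad Q_4=E[A^2]+2E[H(\bar F-F)A].
\end{align*}
We also put
$$
W(z)=(1+H(x))\bar F(z)+(1-H(x))F(z).
$$

\begin{theorem}\label{thm:var}
Let $F$ be absolutely continuous, and let $\sigma^2=\Var(W+A-B)$. Then
\begin{equation}\label{main}
\Var(r_n)=\frac{36\,\sigma^2}{n}+O\left(\frac1{n^2}\right),
\end{equation}
where the constant in the remainder does not depend on $F$, and
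\begin{equation}\label{expanded}
\sigma^2=E[W^2]-\left(\frac{\tau+1}{2}-\frac{\rho_S+1}{4}\right)^2+Q_1+Q_2+2Q_3+Q_4.
\end{equation}
\end{theorem}

The corresponding statement for $\tau_n$ is also a consequence of the exact variance formula in Hoeffding (1948).

\begin{theorem}\label{thm:kendall}
Let $F$ be absolutely continuous. Then
$$
\Var(\tau_n)=\frac{16}{n}\Big(E[(F+\bar F)^2]-4(EF)^2\Big)+O\left(\frac1{n^2}\right).
$$
\end{theorem}

\begin{remark}
In Stepanov (2025c), the formula is printed with $Q_3$ in place of $2Q_3$. This is a misprint. The factor 2 is present in the quantity $L_2$ in the proof of Proposition~3.2 there, and it is lost when $L_1$, $L_2$ and $L_3$ are added. The example below shows that the formula is false without it.
\end{remark}

\begin{remark}
The right-hand side of (\ref{expanded}) is a variance, so it is non-negative. This settles the point left open in Remark~2.1 of Stepanov (2025c).
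\end{remark}

\begin{remark}
Let $\rho_{n,S}$ be Spearman's rank coefficient. The weighted inversion identity of Durbin and Stuart (1951), see also Theorem~2.5 of Sack and \'Ulfarsson (2011), can be written as $\sum_{j<i}(i-j)I_{ji}=(n^3-n)(1+\rho_{n,S})/12$. It gives
$$
r_n=\frac{3n\tau_n-(n+1)\rho_{n,S}}{2n-1}.
$$
An expansion of $\Var(r_n)$ could thus also be derived from Hoeffding's results on $\tau_n$ and $\rho_{n,S}$, although its main term would still have to be converted to the form (\ref{expanded}). Our proof uses neither the identity nor those results.
\end{remark}

\subsection{Example}

\noindent{\bf Example~2.1}\ Let $X$ and $Y$ be independent and uniform on $[0,1]$. Then
$$
W(z)=1-x^2-y+xy,\qquad A(z)=\frac{x^2+y-1}{2},\qquad B(x)=\frac{x-x^2}{2},
$$
so that $W(z)+A(z)-B(x)=\frac14+(x-\frac12)(y-\frac12)$. Hence $\sigma^2=1/144$ and
$$
\Var(r_n)=\frac1{4n}+O\left(\frac1{n^2}\right).
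$$
Further, $F(z)+\bar F(z)=\frac12+2(x-\frac12)(y-\frac12)$, and $A$ is the sum of a function of $x$ and a function of $y$. Therefore $Q_3=\frac12EA=-\frac1{24}$. With $Q_3$ in place of $2Q_3$, the main term would be $7/(4n)$.

This distribution is the case $t=0$ of Example~2.1 in Stepanov (2025c). That example uses the doubled value $-1/12$ and arrives at $1/(4n)$, so Theorem~\ref{thm:var} agrees with the formula as it is actually applied there.

\medskip
\noindent{\bf Conclusion}\ Up to centering and scaling, $r_n$ counts triples of observations. Its asymptotic variance is $36\Var(W+A-B)/n$, and the integrals $Q_1,\ldots,Q_4$ are the terms that appear when this variance is expanded.

\section{Appendix}

Put
$$
p=P(Z_1\prec Z_2)=EF=E\bar F=\frac{\tau+1}{4},\qquad D=\bar F-F=1-H-G.
$$
We first find two moments of $B$. We have
\begin{equation}\label{B}
B(x)=P(Z_1\prec Z_2,\ X_1\leq x<X_2)=E[D\,I(X\leq x)].
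\end{equation}
The first equality follows by conditioning on $Z_2$. For the second, write the probability as
$$
P(Z_1\prec Z_2,\ X_1\leq x)-P(Z_1\prec Z_2,\ X_2\leq x)=E[\bar F\,I(X\leq x)]-E[F\,I(X\leq x)].
$$
Since $H(X)$ and $G(Y)$ are uniform on $[0,1]$, it follows from (\ref{B}) that
\begin{equation}\label{EB}
EB=E[D(Z_1)I(X_1\leq X_2)]=E[(1-H)D]=E[HG]-\frac16=\frac{\rho_S+1}{12}.
\end{equation}
Using in turn (\ref{B}), the symmetry between $Z_1$ and $Z_2$, and conditioning on $Z_2$, we also get
\begin{align}
E[B^2]&=E[D(Z_1)D(Z_2)I(X_1\leq X_3,\ X_2\leq X_3)]\nonumber\\
&=2E[D(Z_1)D(Z_2)I(X_1\leq X_2\leq X_3)]=2E[(1-H)DB].\label{EB2}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
In (\ref{triple}), the terms with $b=a$ or $c=a$ vanish, and those with $c=b\neq a$ have mean $p$. By (\ref{B}) and (\ref{EB}), the terms with three distinct indices have mean $p-EB=(r+1)/6$. Thus $ET_n=n(n-1)[p+(n-2)(r+1)/6]$, and we substitute this in (\ref{rn}).
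\end{proof}

Both variance formulas rest on Hoeffding's count of shared indices, which we give with its proof.

\begin{proposition}\label{prop}
Fix $m\geq2$, and let $k:(\mathbb R^2)^m\to[0,1]$ be any measurable function. Let $k_s(z)$ be the expectation of $k(Z_1,\ldots,Z_m)$ with $Z_s$ replaced by $z$. Then
$$
\Var\Bigg(\sum_{a_1,\ldots,a_m=1}^n k(Z_{a_1},\ldots,Z_{a_m})\Bigg)=n^{2m-1}\Var(k_1+\ldots+k_m)+O(n^{2m-2}),
$$
where the constant in the remainder depends only on $m$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop}]
The variance is the sum of the covariances of $k(Z_{a_1},\ldots,Z_{a_m})$ and $k(Z_{b_1},\ldots,Z_{b_m})$ over all pairs of index tuples. Pairs with no common index contribute zero. Pairs with at most $2m-2$ distinct indices contribute $O(n^{2m-2})$ in total.

In each remaining pair, the only coincidence among the $2m$ indices is $a_s=b_t$ for one $(s,t)$. The two terms are then conditionally independent given the shared observation, so their covariance is $\Cov(k_s(Z),k_t(Z))$. For each $(s,t)$ there are $n(n-1)\cdots(n-2m+2)=n^{2m-1}+O(n^{2m-2})$ such pairs. Summing over $s$ and $t$ gives the result.
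\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Averaging the kernel (\ref{kernel}) over its third argument gives $I(z_1\prec z_2)[1+H(x_1)-H(x_2)]$. From this and (\ref{B}),
\begin{align*}
k_1(z)&=(1+H(x))\bar F(z)-E[H(X)I(z\prec Z)],\\
k_2(z)&=(1-H(x))F(z)+E[H(X)I(Z\prec z)],\\
k_3(z)&=p-B(x).
\end{align*}
Thus $k_1+k_2+k_3=W+A-B+p$. By (\ref{triple}) and Proposition~\ref{prop}, $\Var(T_n)=n^5\sigma^2+O(n^4)$. Together with (\ref{rn}), this proves (\ref{main}). The remainder is uniform in $F$ because $0\leq k_s\leq1$.

It remains to expand $\sigma^2$. The three functions $k_s$ have the same mean, namely $p-EB$. So, by (\ref{EB}),
\begin{equation}\label{mean}
E[W+A-B]=2p-3EB=\frac{\tau+1}{2}-\frac{\rho_S+1}{4}.
\end{equation}
Integrating over $z_2$ in $Q_1$ and over $z_1$ in $Q_2$, we see that
$$
Q_1=-4E[FB],\qquad Q_2=-4E[HDB]-2E[AB].
$$
Now $W=F+\bar F+HD=2F+(1+H)D$. The first form of $W$ gives
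\begin{equation}\label{part1}
E[(W+A)^2]=E[W^2]+2Q_3+Q_4.
\end{equation}
The second form and (\ref{EB2}) give
\begin{align}
E[B^2-2(W+A)B]&=E\big[\big(2(1-H)D-4F-2(1+H)D-2A\big)B\big]\nonumber\\
&=Q_1+Q_2.\label{part2}
\end{align}
The left-hand sides of (\ref{part1}) and (\ref{part2}) add up to $E[(W+A-B)^2]$. Subtracting the square of (\ref{mean}), we obtain (\ref{expanded}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kendall}]
We have $\sum_{j<i}I_{ji}=\sum_{a,b=1}^nI(Z_a\prec Z_b)$. Apply Proposition~\ref{prop} with $m=2$ and $k(z_1,z_2)=I(z_1\prec z_2)$. Here $k_1=\bar F$, $k_2=F$ and $E[F+\bar F]=2EF$.
\end{proof}

\section*{References}
\begin{description}
\small

\item Durbin, J., Stuart, A. (1951).\ Inversions and rank correlation coefficients, {\it Journal of the Royal Statistical Society}, Ser.~B, {\bf 13} (2), 303--309.

\item Hoeffding, W. (1948).\ A class of statistics with asymptotically normal distribution, {\it Annals of Mathematical Statistics}, {\bf 19} (3), 293--325.

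\item von Mises, R. (1947).\ On the asymptotic distribution of differentiable statistical functions, {\it Annals of Mathematical Statistics}, {\bf 18} (3), 309--348.

\item Sack, J., \'Ulfarsson, H. (2011).\ Refined inversion statistics on permutations, arXiv:1106.1995.

\item Stepanov, A.V. (2025a).\ On Kendall's correlation coefficient, {\it Vestnik St.~Petersburg University, Mathematics}, {\bf 58} (1), 71--78.

\item Stepanov, A. (2025b).\ Comparison of correlation coefficients, {\it Sankhya A}, {\bf 87} (1), 191--218.

\item Stepanov, A. (2025c).\ On rank correlation coefficients, arXiv:2506.06056.

\end{description}

\end{document}
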